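\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amssymb}
\usepackage{enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\dbl}{d_{\mathrm{BL}}}
\def\mE{{\mathbb E}}\def\mH{{\mathbb H}}\def\mN{{\mathbb N}}\def\mQ{{\mathbb Q}}
\def\mR{{\mathbb R}}\def\mS{{\mathbb S}}\def\mT{{\mathbb T}}\def\mU{{\mathbb U}}
\def\mV{{\mathbb V}}\def\mW{{\mathbb W}}
\def\cD{{\mathcal D}}\def\cE{{\mathcal E}}\def\cF{{\mathcal F}}\def\cL{{\mathcal L}}
\def\cO{{\mathcal O}}\def\cP{{\mathcal P}}\def\cR{{\mathcal R}}\def\cS{{\mathcal S}}
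\def\cV{{\mathcal V}}\def\cX{{\mathcal X}}\def\cZ{{\mathcal Z}}
\def\ps{{\mathsf s}}
\def\geq{\geqslant}\def\leq{\leqslant}

\begin{document}
\allowdisplaybreaks

\title[Large deviations of mean-field filters]{Large deviation principles of nonlinear filtering for mean-field particle systems with phase coexistence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the optimal filter for $N$ mean-field interacting diffusions with Lipschitz drift and additive noise. They are observed through one smooth bounded sensor, to which each particle contributes with signal-to-noise ratio $1/N$. Along rare observation paths, several macroscopic states can stay equally likely for a positive amount of time, and the filter then oscillates among them. For a scalar sensor we prove a full large deviation principle for the occupation measure of the conditional law of the observed quantity, with no convexity or uniqueness assumption. The rate function adds a Donsker-Varadhan functional of the oscillation to the cost of the observation. We deduce a necessary and sufficient condition for a large deviation principle in $L^1$, and the rate function of the integrated conditional variance. For vector sensors, and for the conditional law of the whole state, we prove the upper bound in general, and the lower bound when the competing states have distinct, affinely independent sensor values.
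\end{abstract}

\maketitle

\section{Introduction}

Nonlinear filtering asks for the conditional law of a hidden signal given a noisy record of it. A signal which belongs to a large population is usually modelled by a McKean-Vlasov stochastic differential equation. Filtering equations for such signals were derived by Sen and Caines \cite{sc} and by Liu and Qiao \cite{lq}.

Large deviation principles (LDPs for short) for filters have been studied in three regimes. For a small signal-to-noise ratio $\varepsilon$, LDPs for the filter were proved in \cite{mx,mpx}, and by Qiao and Zhu \cite{qz} for McKean-Vlasov signals. There the rate function is the least energy of a control which steers a deterministic skeleton equation. When both noises are small, Hijab \cite{hijab} showed that the conditional law for a frozen observation obeys an LDP governed by Mortensen's functional \cite{mo}. Heunis \cite{he} identified the limit of the filter when this functional has a unique minimizer. Reddy, Budhiraja and Apte \cite{rba} proved an LDP for the exponential decay rates of conditional expectations. These rates do not determine the weights that the filter gives to tied minimizers. When only the observation noise is small, Pardoux and Zeitouni \cite{pz} proved a quenched LDP and raised, in that regime, the question of large deviations of the conditional measure itself.

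In \cite{qz} the measure argument of the signal is deterministic, so the observer learns nothing about the population. Here we keep the scaling of \cite{qz} and put the population back. There are $N=1/\varepsilon$ particles, each adds a term of size $\sqrt\varepsilon$ to the observation, and the filter estimates their empirical measure. If the rescaled observation is close to a path $y$, the filter concentrates on the minimizers of a Mortensen functional. A unique minimizer can serve as a skeleton. But there may be several, and the tie between them can last for a positive time at finite cost. During a tie the log-odds of the competing states move like a Brownian motion run at speed $N$. Keeping them bounded has probability of order $e^{-cN}$, which is the order of the large deviations themselves. The LDP for the filter therefore contains a term which is invisible in the LDP for the observation.

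We find this term. Our results hold for every family of signals that satisfies an LDP and an exponential bound, observed through a bounded Lipschitz sensor (Condition \ref{con}). This covers particle systems with Lipschitz drift, additive noise and a smooth sensor, as well as the small noise regime of \cite{hijab}.
\begin{enumerate}[(1)]
\item The occupation measure of the filter satisfies the large deviation upper bound with an explicit rate function, which contains a Donsker-Varadhan term. The matching lower bound holds when the tied states have distinct, affinely independent sensor values (Theorem \ref{main}). Under Condition \ref{con} alone the LDP can fail (Example \ref{exfail}).
\item For the conditional law of a scalar observed quantity this hypothesis is automatic, so the LDP always holds. It can be stated for paths in $L^1$ if and only if the set of most likely values is always connected (Theorem \ref{scalar}).
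\item For a scalar sensor, the integrated conditional variance $V^N$ satisfies an LDP whose rate function we compute (Theorem \ref{var}). If the system starts in one of two phases which the sensor distinguishes, then for small $V>0$, whatever the dynamics,
$$
\lim_{N\to\infty}\frac1N\log\mQ(V^N\geq V)=-V .
$$
Leaving out the Donsker-Varadhan term would give $-V/2$.
\end{enumerate}
To our knowledge no LDP for a filter in the presence of ties was known.

Several ingredients have relatives elsewhere. Rate functions that add a Donsker-Varadhan term \cite{dv} to a Freidlin-Wentzell term are familiar for slow-fast diffusions \cite{li}. There the fast variable is part of the model, while here it is created by conditioning. A lasting tie is a sliding mode in the sense of Filippov \cite{fi}, and such modes occur in the LDP for diffusions with discontinuous drift \cite{cs}. Non-unique optimal histories also underlie Gibbs-non-Gibbs transitions \cite{hrz}. The main difficulty here is the lower bound, because nothing is known about the regularity of the minimizers as functions of time or of the observation. We overcome it with a feedback control built from the exact filter.

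The paper is arranged as follows. Section \ref{pre} contains notation and two tools. Section \ref{model} describes the systems and their filters, and Section \ref{ldp} states the results. The proofs occupy Sections \ref{pf1} and \ref{pf2}, and Section \ref{exa} gives examples.

Throughout, $C$ is a positive constant which is independent of $N$ and may vary from line to line.

\section{Preliminaries}\label{pre}

This section fixes the notation, defines the Donsker-Varadhan functional and recalls a criterion for large deviations.

\subsection{Notation}
Fix $T>0$. For a Polish space $(\mS,d)$, let $\cP(\mS)$ be the space of probability measures with the weak topology. We write $\dbl$ for the bounded Lipschitz distance between finite measures, $\pi(\varphi)$ for $\int\varphi\,\dif\pi$, and $\Cov_\pi$ for covariance under $\pi$. Let $\cP_1$ denote probability measures with a finite first moment, with the Wasserstein distance $\mW_1$. Let $\mH$ be the space of absolutely continuous $y:[0,T]\to\mR^m$ with $y_0=0$ and $\dot y\in L^2$. Finally, $\mU(\mS)$ is the Polish space of measures
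$$
\Lambda(\dif t,\dif\pi)=\dif t\,\Lambda_t(\dif\pi),\qquad \Lambda_t\in\cP(\cP(\mS)),
$$
on $[0,T]\times\cP(\mS)$, with the weak topology. All LDPs have speed $N$.

\subsection{A Donsker-Varadhan functional}
Let $H:\mS\to\mR^m$ be bounded and Lipschitz, with supremum norm $\|H\|$. For $\eta\in\mR^m$ define the tilt $\tau_\eta\pi:=e^{\eta\cdot H}\pi/\pi(e^{\eta\cdot H})$. A \emph{cylinder function} on $\cP(\mS)$ has the form
$$
f(\pi)=F(\pi(\varphi_1),\dots,\pi(\varphi_q)),
$$
where $F\in C^2(\mR^q)$ and the $\varphi_k$ are bounded and Lipschitz. Let $\nabla f(\pi)$ and $\Delta f(\pi)$ be the gradient and the Laplacian of $\eta\mapsto f(\tau_\eta\pi)$ at $\eta=0$. Write $F_k,F_{kl}$ for partial derivatives and $c_k=\Cov_\pi(\varphi_k,H)$. Then
\begin{equation}\label{lap}
\nabla f=\sum_kF_kc_k,\qquad
\Delta f=\sum_{k,l}F_{kl}\,c_k\cdot c_l+\sum_kF_k\Cov_\pi\big(\varphi_k,|H-\pi(H)|^2\big).
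\end{equation}

\begin{definition}
For $\lambda\in\cP(\cP(\mS))$ set
$$
\cD(\lambda):=\sup_f\frac12\int\big(-\Delta f-|\nabla f|^2\big)\dif\lambda ,
$$
the supremum being over cylinder functions.
\end{definition}

This is the Donsker-Varadhan functional of a measure tilted by a Brownian motion. It is nonnegative and lower semicontinuous, and it vanishes if $\lambda$ is carried by Dirac measures.

For $\varrho\in\cP([-\infty,\infty])$ let $\cF(\varrho)=\int_\mR|\varrho'|^2/\varrho$ be the Fisher information of its restriction to $\mR$. It is infinite unless this restriction has an absolutely continuous density, and mass at $\pm\infty$ does not contribute. We recall the dual formula $\cF(\varrho)=4\sup_{g\in C_c^\infty(\mR)}\int(-g'-g^2)\dif\varrho$.

\begin{lemma}\label{two}
Let $m=1$ and $H(\ps_\pm)=c\pm r$ with $r>0$. If $\lambda$ is the image of $\varrho$ under
$u\mapsto\frac{1+\tanh u}2\delta_{\ps_+}+\frac{1-\tanh u}2\delta_{\ps_-}$, then $\cD(\lambda)=r^2\cF(\varrho)/8$.
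\end{lemma}
\begin{proof}
The tilt $\tau_\eta$ shifts $u$ by $r\eta$, and cylinder functions restrict to the $C^2$ functions $f$ of $\tanh u$. Hence $\cD(\lambda)=\frac{r^2}2\sup_f\int(-f''-f'^2)\dif\varrho$, with derivatives in $u$. Every $f$ with $f'\in C_c^\infty$ is admissible, which gives one inequality. For every admissible $f$, both $f'$ and $f''$ decay exponentially at $\pm\infty$. So if $\cF(\varrho)<\infty$, the integral equals $\int_\mR(f'\varrho'-f'^2\varrho)\leq\cF(\varrho)/4$.
\end{proof}

\subsection{A local criterion of large deviations}

\begin{theorem}\label{local}
(\cite[Theorem 4.1.11 and Lemma 1.2.18]{dz}) Let $(P_N)$ be an exponentially tight sequence of laws on a Polish space, and let $\cR$ take values in $[0,\infty]$. Suppose that for every point $\omega$
$$
\lim_{\delta\to0}\limsup_{N\to\infty}\frac1N\log P_N(B(\omega,\delta))\leq-\cR(\omega).
$$
Then the upper bound with $\cR$ holds for all closed sets. If moreover $\liminf_N\frac1N\log P_N(B(\omega,\delta))\geq-\cR(\omega)$ for all $\omega$ and $\delta$, then the LDP holds and $\cR$ is a good rate function.
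\end{theorem}

\section{The signal-observation systems and their filters}\label{model}

We introduce the particle system, isolate the two properties of it that we use, and define the Mortensen functional.

\subsection{Mean-field signal-observation systems}
On a probability space with measure $\mQ$, take Brownian motions $B^1,\dots,B^N$ in $\mR^d$, a Brownian motion $W$ in $\mR^m$, and an initial vector $(X^1_0,\dots,X^N_0)$, all independent. With $\varepsilon=1/N$ and $\mu^N_t=\frac1N\sum_i\delta_{X^i_t}$, consider
\begin{equation}\label{sys}
\left\{\begin{array}{l}
\dif X^i_t=b_1(t,X^i_t,\mu^N_t)\dif t+\sigma_1\dif B^i_t,\qquad 1\leq i\leq N,\\[3pt]
\dif Y_t=\sqrt\varepsilon\sum_{i=1}^Nb_2(X^i_t,\mu^N_t)\dif t+\dif W_t,\qquad Y_0=0.
\end{array}\right.
\end{equation}
Assume:
\begin{enumerate}[$(\mathbf H_{b_1,\sigma_1})$]
\item $\sigma_1$ is a constant $n\times d$ matrix, possibly degenerate. The map $b_1$ is Borel, $b_1(\cdot,0,\delta_0)$ is bounded, and
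$$|b_1(t,x,\mu)-b_1(t,x',\mu')|\leq C(|x-x'|+\mW_1(\mu,\mu')).$$
\end{enumerate}
\begin{enumerate}[$(\mathbf H_{b_2})$]
\item $H(\mu):=\int b_2(x,\mu)\mu(\dif x)$ equals $\phi(\mu(h))$, where $h:\mR^n\to\mR^l$ and $\phi:\mR^l\to\mR^m$ are $C^2$ with bounded first and second derivatives, and $\phi$ is bounded.
\end{enumerate}
\begin{enumerate}[$(\mathbf H_0)$]
\item The law of the initial vector is proportional to $e^{NG(\mu^N_0)}\nu^{\otimes N}$. Here $G$ is bounded and continuous on $\cP_1(\mR^n)$, and $\int e^{L|x|}\nu(\dif x)<\infty$ for all $L$.
\end{enumerate}
Thus $b_2(x,\mu)=h(x)$ with $h\in C^2_b$ is allowed. The initial state may be deterministic, i.i.d., or a mean-field Gibbs state with several phases.

\subsection{The filter}
More generally, let $\Xi^N$ be a random element of $\cX:=C([0,T],\mS)$, independent of $W$. Let $H:\mS\to\mR^m$ be bounded and Lipschitz, and set
$$
Z^N_t:=H(\Xi^N_t),\qquad y^N_t:=\int_0^tZ^N_s\dif s+N^{-1/2}W_t .
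$$
For (\ref{sys}) we have $\mS=\cP_1(\mR^n)$, $\Xi^N=\mu^N$ and $y^N=\sqrt\varepsilon\,Y$.

\begin{condition}\label{con}
$(i)$ $\Xi^N$ satisfies the LDP on $\cX$ with a good rate function $I$.

$(ii)$ $Z^N$ is a semimartingale, and $\mE\exp\{N\int_0^te_s\cdot\dif Z^N_s\}\leq e^{CN}$ for all $N$, all $t\leq T$ and all deterministic continuous $e$ with $\int_0^t|e_s|^2\dif s\leq1$.
\end{condition}

\begin{lemma}\label{part}
Under $(\mathbf H_{b_1,\sigma_1})$, $(\mathbf H_{b_2})$ and $(\mathbf H_0)$, the system (\ref{sys}) satisfies Condition \ref{con}.
\end{lemma}
\begin{proof}
We follow Tanaka \cite{ta}. For $\Gamma\in\cP_1(\mR^n\times C([0,T],\mR^d))$, let $\mu^\Gamma_t$ be the law of $x_t$, where
$$
x_t=x_0+\int_0^tb_1(s,x_s,\mu^\Gamma_s)\dif s+\sigma_1w_t,\qquad (x_0,w)\sim\Gamma .
$$
By Picard iteration and Gronwall's inequality, $\Gamma\mapsto\mu^\Gamma$ is a well-defined Lipschitz map into $\cX$. It sends the empirical measure of the pairs $(X^i_0,B^i)$ to $\mu^N$. Sanov's theorem holds in $\mW_1$ when all exponential moments are finite \cite[Theorem 1.1]{www}. So Varadhan's lemma and the contraction principle give $(i)$, with
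\begin{equation}\label{I}
I(\xi)=\inf\big\{\mathrm{Ent}(\Gamma\,|\,\nu\otimes\mathsf W)-G(\mu^\Gamma_0):\mu^\Gamma=\xi\big\}-\mathrm{const},
\end{equation}
where $\mathrm{Ent}$ is relative entropy and $\mathsf W$ is Wiener measure.

By It\^o's formula, the martingale part of $Z^N$ has quadratic variation at most $CN^{-1}\dif t$. By Gronwall's inequality, the drift of $Z^N$ is at most $C+\frac CN\sum_i(|X^i_0|+\sup_t|B^i_t|)$. Now $(ii)$ follows from the Cauchy-Schwarz inequality and $(\mathbf H_0)$.
\end{proof}

\begin{remark}
Condition \ref{con} also holds for $\dif\Xi^N=b(\Xi^N)\dif t+N^{-1/2}\sigma(\Xi^N)\dif B$ started at a fixed point, if $b,\sigma$ are Lipschitz, $\sigma$ is bounded, and $H$ is bounded together with its first two derivatives. Part $(i)$ is the Freidlin-Wentzell theorem, and $(ii)$ follows as above.
\end{remark}

Let $\pi^N_t$ be the conditional law of $\Xi^N_t$ given $(y^N_s)_{s\leq t}$. Its \emph{occupation measure} is
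$$
\Lambda^N:=\dif t\,\delta_{\pi^N_t}(\dif\pi)\in\mU(\mS).
$$
For (\ref{sys}), exchangeability shows that the conditional law of $(X^1_t,\mu^N_t)$ is $\mu(\dif x)\pi^N_t(\dif\mu)$. This is the analogue of the filter in \cite{qz}, and it is a continuous function of $\pi^N_t$.

Let $\tilde\mQ$ be the equivalent measure under which $\sqrt Ny^N$ is a Brownian motion independent of $\Xi^N$, the law of $\Xi^N$ being unchanged. For a Borel set $A\subset\cX$ put
$$
\rho_t(A):=\tilde\mE\Big[1_A(\Xi^N)\exp\Big\{N\int_0^tZ^N_s\cdot\dif y^N_s-\frac N2\int_0^t|Z^N_s|^2\dif s\Big\}\,\Big|\,y^N\Big].
$$
By the Kallianpur-Striebel formula \cite{bc}, $\Pi_t:=\rho_t/\rho_t(\cX)$ is the conditional law of the whole path $\Xi^N$ given $(y^N_s)_{s\leq t}$. Write $\xi$ for the coordinate path on $\cX$, and set $z^A_t:=\Pi_t(H(\xi_t)\,|\,A)$. If $\mQ(\Xi^N\in A)>0$ and $\varphi$ is bounded and Borel on $\cX$, It\^o's formula gives
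\begin{align}
\dif\log\rho_t(A)&=N\big(z^A_t\cdot\dif y^N_t-\tfrac12|z^A_t|^2\dif t\big),\label{zakai}\\
\dif\Pi_t(\varphi)&=N\,\Cov_{\Pi_t}(\varphi,H(\xi_t))\cdot\big(\dif y^N_t-z^\cX_t\dif t\big).\label{ks}
\end{align}

\subsection{The Mortensen functional}
For $y\in\mH$ and $t\in[0,T]$ define
$$
\Phi_t(\xi,y):=I(\xi)+\frac12\int_0^t|\dot y_s-H(\xi_s)|^2\dif s,\qquad K_t(y):=\min_{\xi\in\cX}\Phi_t(\xi,y).
$$
The sets of most likely states and of most likely sensor values are
$$
\cS_t(y):=\{\xi_t:\Phi_t(\xi,y)=K_t(y)\},\qquad \cZ_t(y):=H(\cS_t(y)).
$$
They are nonempty and compact because $I$ is good. The next lemma says that at almost every time the most likely sensor values lie on a sphere.

\begin{lemma}\label{sphere}
The function $t\mapsto K_t(y)$ is absolutely continuous and nondecreasing, and $K_0(y)=0$. For almost every $t$,
\begin{equation}\label{env}
\frac{\dif}{\dif t}K_t(y)=\frac12|\dot y_t-z|^2\qquad\text{for all }z\in\cZ_t(y).
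\end{equation}
\end{lemma}
\begin{proof}
For $s<t$ we have $0\leq K_t-K_s\leq\frac12\int_s^t(|\dot y|+\|H\|)^2$. Let $t$ be a point of differentiability of $K$ and an $L^2$-Lebesgue point of $\dot y$. If $\xi$ minimizes $\Phi_t(\cdot,y)$, then $s\mapsto\Phi_s(\xi,y)-K_s(y)$ is nonnegative, and it vanishes and is differentiable at $s=t$. Its derivative there is therefore zero.
\end{proof}

\begin{definition}
A path $y\in\mH$ is \emph{simple} if, for almost every $t$, the map $H$ is injective on $\cS_t(y)$ and the set $\cZ_t(y)$ is affinely independent.
\end{definition}

\section{The large deviation principles}\label{ldp}

We now state the main results. Call $(y,\Lambda)$ \emph{compatible} if $y\in\mH$ and $\Lambda_t$ is carried by $\cP(\cS_t(y))$ for almost every $t$. For compatible pairs set
$$
\cR(\xi,y,\Lambda):=I(\xi)+\frac12\int_0^T|\dot y_t-H(\xi_t)|^2\dif t+\int_0^T\cD(\Lambda_t)\dif t,
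$$
and set $\cR=\infty$ otherwise.

\begin{theorem}\label{main}
Under Condition \ref{con}, the sequence $(\Xi^N,y^N,\Lambda^N)$ is exponentially tight in $\cX\times C([0,T],\mR^m)\times\mU(\mS)$. For closed sets $F$ and open sets $O$,
\begin{align*}
\limsup_{N\to\infty}\frac1N\log\mQ\big((\Xi^N,y^N,\Lambda^N)\in F\big)&\leq-\inf_F\cR,\\
\liminf_{N\to\infty}\frac1N\log\mQ\big((\Xi^N,y^N,\Lambda^N)\in O\big)&\geq-\inf_{O\cap\{y\ \mathrm{simple}\}}\cR .
\end{align*}
If every $y\in\mH$ is simple, the LDP holds with the good rate function $\cR$.
\end{theorem}

Now let $m=1$. Let $\nu^N_t\in\cP(\mR)$ be the conditional law of $Z^N_t$ given $(y^N_s)_{s\leq t}$. Write the largest and the smallest element of $\cZ_t(y)$ as $c_t(y)\pm r_t(y)$.

\begin{theorem}\label{scalar}
Assume Condition \ref{con} and $m=1$. Then $\dif t\,\delta_{\nu^N_t}$ satisfies the LDP on $\mU(\mR)$ with the good rate function
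$$
\cR_1(\Lambda):=\inf\Big\{K_T(y)+\frac18\int_0^Tr_t(y)^2\,\cF(\varrho_t)\dif t\Big\},\qquad 0\cdot\infty:=0 .
$$
The infimum is over $y\in\mH$ and measurable families $\varrho_t\in\cP([-\infty,\infty])$ such that, for almost every $t$, $\Lambda_t$ is the image of $\varrho_t$ under
$$
u\longmapsto\frac{1+\tanh u}2\,\delta_{c_t(y)+r_t(y)}+\frac{1-\tanh u}2\,\delta_{c_t(y)-r_t(y)} .
$$
Moreover, the following are equivalent.
\begin{enumerate}[$(a)$]
\item $\cZ_t(y)$ is connected for all $y\in\mH$ and all $t<T$.
\item For every $y\in\mH$, $r_t(y)=0$ for almost every $t$.
\item $\nu^N$ satisfies an LDP with a good rate function on $L^1([0,T],(\cP(\mR),\dbl))$.
\end{enumerate}
\end{theorem}

In particular, when $(a)$ fails there is no LDP with a good rate function on $C([0,T],\cP(\mR))$, the kind of space used in \cite{mx,mpx,qz}.

\begin{theorem}\label{var}
Assume Condition \ref{con} and $m=1$, and put $R(y):=\int_0^Tr_t(y)^2\dif t$. The integrated conditional variance $V^N:=\int_0^T\mathrm{Var}(\nu^N_t)\dif t$ satisfies the LDP on $[0,\infty)$ with the good rate function given by $\cV(0)=0$ and
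$$
\cV(V)=\inf_{y\in\mH:\ R(y)>V}\Big\{K_T(y)+\frac{V^2}{8(R(y)-V)}\Big\},\qquad V>0 .
$$
We always have $\cV(V)\geq V$. If the set $\cZ_0=\{H(\xi_0):I(\xi)=0\}$ is disconnected, then $\cV(V)=V$ for all sufficiently small $V$.
\end{theorem}

\section{Proof of Theorem \ref{main}}\label{pf1}

We first prove local bounds for $(y^N,\Lambda^N)$ under $\tilde\mQ$, and then return to $\mQ$. Fix $y\in\mH$ and $\Lambda\in\mU(\mS)$. Set $e:=y^N-y$, and let $\|e\|_{2,t}$ and $\|e\|_{\infty,t}$ be its $L^2$ and supremum norms on $[0,t]$. Put
$$
B_\delta:=\{\|e\|_{\infty,T}<\delta,\ \dbl(\Lambda^N,\Lambda)<\delta\},\qquad
\tilde\cR:=\int_0^T\Big(\frac12|\dot y_t|^2+\cD(\Lambda_t)\Big)\dif t,
$$
with $\tilde\cR:=\infty$ if $(y,\Lambda)$ is not compatible.

We work on short intervals $\mT=[t_0,t_0+\theta]$. Call $t_0\in(0,T)$ \emph{regular} if (\ref{env}) holds at $t_0$ and, as $\theta\to0$:
\begin{itemize}
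\item $\theta^{-1}\int_\mT|\dot y_t-\dot y_{t_0}|^2\dif t\to0$ and $\theta^{-1}\int_\mT\Lambda_t\dif t\to\Lambda_{t_0}$ weakly;
\item $\theta^{-1}\int_\mT(\cD(\Lambda_t)\wedge L)\dif t\to\cD(\Lambda_{t_0})\wedge L$ for every $L\in\mN$, and also for $L=\infty$ if $\tilde\cR<\infty$.
\end{itemize}
Almost every time is regular.

\subsection{Localization of the filter}
Define the deterministic quantity
$$
\cE_t(A):=-\frac1N\log\mE\Big[1_A(\Xi^N)\exp\Big\{-\frac N2\int_0^t|\dot y_s-Z^N_s|^2\dif s\Big\}\Big].
$$
By Condition \ref{con} $(i)$ and Varadhan's lemma, for closed $F$ and open $O$,
\begin{equation}\label{vara}
\liminf_N\cE_t(F)\geq\inf_F\Phi_t(\cdot,y),\qquad \limsup_N\cE_t(O)\leq\inf_O\Phi_t(\cdot,y).
\end{equation}

\begin{lemma}\label{robust}
Fix $t$ and $A$. Almost surely, for every $\delta\in(0,1)$ with $\|e\|_{2,t}\vee|e_t|\leq\delta$,
$$
(1-\delta)\cE_t(A)-C\delta\ \leq\ \frac12\int_0^t|\dot y_s|^2\dif s-\frac1N\log\rho_t(A)\ \leq\ (1+\delta)\cE_t(A)+C\delta .
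$$
\end{lemma}
\begin{proof}
Since $Z^N$ and $y^N$ are independent under $\tilde\mQ$, we may integrate by parts and then freeze the path $e$, as in \cite{cc}. This gives
$$
\rho_t(A)\,e^{-\frac N2\int_0^t|\dot y|^2}=\mE[Ue^{N\zeta}],\qquad \zeta=Z^N_t\cdot e_t-\int_0^te_s\cdot\dif Z^N_s,
$$
where $U\in[0,1]$ is the integrand in the definition of $\cE_t(A)$. By Condition \ref{con} $(ii)$, $\mE e^{\pm N\zeta/\delta}\leq e^{CN}$. Using H\"older's inequality and $U\leq1$, we obtain
$$
\mE[Ue^{N\zeta}]\leq(\mE U)^{1-\delta}e^{CN\delta},\qquad (\mE U)^{1+\delta}\leq\mE[Ue^{N\zeta}]\,e^{CN\delta}.\qedhere
$$
\end{proof}

\begin{lemma}\label{loc}
For $t_0<T$ and $\kappa\in(0,1)$ there is $\theta_*>0$ with the following property. Let $A$ be a Borel set whose interior contains a minimizer of $\Phi_{t_0}(\cdot,y)$. Then for large $N$, almost surely, for all $t\in[t_0,t_0+\theta_*]$ with $\|e\|_{\infty,t}\leq\theta_*$,
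$$
\Pi_t\big(d(\xi_{t_0},\cS_{t_0}(y))<\kappa,\ d(\xi_t,\xi_{t_0})<\kappa\ \big|\ A\big)\geq1-\kappa .
$$
\end{lemma}
\begin{proof}
The minimizers form a compact subset of $\cX$. So for small $\theta_1$ they lie in the open set
$$
\cO=\Big\{\xi:\ d(\xi_{t_0},\cS_{t_0}(y))<\kappa,\ \sup_{t_0\leq t\leq t_0+\theta_1}d(\xi_t,\xi_{t_0})<\kappa\Big\}.
$$
Since $I$ is good, $\Phi_{t_0}\geq K_{t_0}+4g$ on $\cO^c$ for some $g>0$. By (\ref{vara}), for large $N$ and all $t\geq t_0$,
$$
\cE_t(\cO^c)\geq K_{t_0}+3g,\qquad \cE_t(A)\leq K_{t_0}+g+\frac12\int_{t_0}^t(|\dot y|+\|H\|)^2 .
$$
If $\theta_*\leq\theta_1$ is small enough, Lemma \ref{robust} gives $\rho_t(\cO^c)\leq e^{-Ng}\rho_t(A)$. This holds almost surely for $t_0$ and all rational $t$ in question, and hence for all of them by continuity.
\end{proof}

\subsection{The upper bound}

\begin{proposition}\label{upper}
$\lim_{\delta\to0}\limsup_N\frac1N\log\tilde\mQ(B_\delta)\leq-\tilde\cR$.
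\end{proposition}
\begin{proof}
{\bf Step 1.} Suppose that $(y,\Lambda)$ is not compatible. Then there are a regular $t_0$ and $\kappa>0$ with $\Lambda_{t_0}(g)>5\kappa$, where $g(\pi):=\pi(d(\cdot,\cS_{t_0}(y))\wedge1)$. For small $\theta$ we have $\int_\mT\Lambda_t(g)\dif t>4\kappa\theta$. On the other hand, Lemma \ref{loc} with $A=\cX$ gives $g(\pi^N_t)\leq3\kappa$ on $\mT$ when $\|e\|_{\infty,T}\leq\theta_*$. Hence $\tilde\mQ(B_\delta)=0$ for small $\delta$ and large $N$.

{\bf Step 2.} Suppose that $(y,\Lambda)$ is compatible, and fix $\alpha>0$ and $L\in\mN$. Let $t_0$ be a regular time at which $\Lambda_{t_0}$ is carried by $\cP(\cS_{t_0}(y))$, and put $a=\dot y_{t_0}$. Choose a cylinder function $f$ with
$$
\frac12\int(-\Delta f-|\nabla f|^2)\dif\Lambda_{t_0}\geq\cD(\Lambda_{t_0})\wedge L-\alpha .
$$
With the notation of (\ref{lap}), define the bounded continuous function
$$
\Theta(\pi):=\nabla f\cdot(\pi(H)-a)-\frac12\sum_{k,l}F_{kl}\,c_k\cdot c_l-\frac12|\nabla f|^2 .
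$$
By (\ref{env}), $|H-a|$ is constant on $\cS_{t_0}(y)$. For $\pi$ carried by this set we therefore have
$$
\Cov_\pi\big(\varphi_k,|H-\pi(H)|^2\big)=-2c_k\cdot(\pi(H)-a),
$$
that is, $\Theta=-\frac12(\Delta f+|\nabla f|^2)$. Hence $\Lambda_{t_0}(\Theta)\geq\cD(\Lambda_{t_0})\wedge L-\alpha$.

For $t\in\mT$ define the bounded adapted processes
$$
\zeta^k_t=\Pi_t(\varphi_k(\xi_{t_0})),\qquad c_k(t)=\Cov_{\Pi_t}(\varphi_k(\xi_{t_0}),H(\xi_t)),\qquad g_t=\sum_kF_k(\zeta_t)c_k(t),
$$
and put $v_t=a+g_t$. By (\ref{ks}) and It\^o's formula for $F(\zeta_t)$,
\begin{align*}
\int_\mT v\cdot\dif y^N-\frac12\int_\mT|v|^2\dif t
={}&a\cdot(y^N_{t_0+\theta}-y^N_{t_0})-\frac\theta2|a|^2+\frac{F(\zeta_{t_0+\theta})-F(\zeta_{t_0})}N\\
&+\int_\mT\Big(g_t\cdot(z^\cX_t-a)-\frac12\sum_{k,l}F_{kl}(\zeta_t)\,c_k(t)\cdot c_l(t)-\frac12|g_t|^2\Big)\dif t .
\end{align*}
Replacing $\xi_{t_0}$ by $\xi_t$ in $\zeta^k_t$ and $c_k(t)$ turns the last integrand into $\Theta(\pi^N_t)$. By Lemma \ref{loc} with a small $\kappa$, this changes it by at most $\alpha$. Since $t_0$ is regular, we conclude that for every small $\theta$ there is $\delta>0$ such that, on $B_\delta$ and for large $N$,
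\begin{equation}\label{win}
\int_\mT v\cdot\dif y^N-\frac12\int_\mT|v|^2\dif t\geq\int_\mT\Big(\frac12|\dot y_t|^2+\cD(\Lambda_t)\wedge L\Big)\dif t-4\alpha\theta .
\end{equation}

{\bf Step 3.} By Vitali's covering theorem there are finitely many disjoint intervals satisfying (\ref{win}) such that the integral of $\frac12|\dot y|^2+\cD(\Lambda_t)\wedge L$ over their complement is at most $\alpha$. Set $v=0$ on this complement. The variable $\exp\{N\int_0^Tv\cdot\dif y^N-\frac N2\int_0^T|v|^2\dif t\}$ has $\tilde\mQ$-mean one. So for small $\delta$ Markov's inequality gives
$$
\limsup_N\frac1N\log\tilde\mQ(B_\delta)\leq-\int_0^T\Big(\frac12|\dot y_t|^2+\cD(\Lambda_t)\wedge L\Big)\dif t+(4T+1)\alpha .
$$
Let $\alpha\to0$ and $L\to\infty$.
\end{proof}

\subsection{Diffusions on a simplex}
Let $\ps_0,\dots,\ps_k\in\mS$, $k\geq1$, have distinct, affinely independent values $z_i=H(\ps_i)$. Put
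$$
\Sigma:=\cP(\{\ps_0,\dots,\ps_k\}),\qquad \mV:=\mathrm{span}\{z_i-z_0\},\qquad
\varpi(\eta):=\frac{\sum_ie^{\eta\cdot z_i}\delta_{\ps_i}}{\sum_ie^{\eta\cdot z_i}} .
$$
Then $\varpi$ is a bijection from $\mV$ onto the interior of the simplex $\Sigma$. It turns $\nabla$ and $\Delta$ into the usual operators on $\mV$. Every $C^2$ function on $\Sigma$ is the restriction of a cylinder function.

Write $\langle\eta\rangle=\sqrt{1+|\eta|^2}$. Call $\psi:\mV\to(0,\infty)$ \emph{confining} if it is smooth, $\int\psi^2=1$, and $\psi$ is a multiple of $e^{-\langle\eta\rangle}$ outside a compact set. We identify $\psi^2$ with the measure $\psi^2\dif\eta$.

\begin{lemma}\label{dense}
Let $\lambda\in\cP(\Sigma)$ with $\cD(\lambda)<\infty$, and let $\alpha>0$. There is a confining $\psi$ with
$$
\dbl(\psi^2\circ\varpi^{-1},\lambda)<\alpha,\qquad \frac12\int_\mV|\nabla\psi|^2\leq\cD(\lambda)+\alpha .
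$$
\end{lemma}
\begin{proof}
Confining functions are dense in $H^1(\mV)$ among nonnegative functions of unit $L^2$ norm, so it suffices to find $\psi$ in this larger class. The energy $\int|\nabla\psi|^2$ is a convex function of $\psi^2$. By the Fenchel-Moreau theorem, it is therefore enough to show that
\begin{equation}\label{dual}
\lambda(g)-\cD(\lambda)\leq\ell(g):=\sup_{\|\psi\|_{L^2}=1}\int_\mV\Big((g\circ\varpi)\psi^2-\frac12|\nabla\psi|^2\Big)
\end{equation}
for all continuous $g$ on $\Sigma$. By approximation we may take $g$ smooth.

Let $B$ be a Brownian motion in $\mV$ and put $u_t(\pi)=\mE\exp\int_0^tg(\tau_{B_s}\pi)\dif s$. The derivatives of $\tau_\eta\pi$ in $\pi$ grow at most exponentially in $|\eta|$, so $u_t$ is smooth and positive on the closed simplex. By the Feynman-Kac formula, $f_t=\log u_t$ solves
$$
\partial_tf_t=\tfrac12(\Delta f_t+|\nabla f_t|^2)+g
$$
in the interior, and by continuity on $\Sigma$. Integrating against $\lambda$ gives
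$$
t\big(\lambda(g)-\cD(\lambda)\big)\leq\lambda(f_t)\leq\log\sup_{\eta\in\mV}u_t(\varpi(\eta)).
$$
The semigroup $P_t$ generated by $\frac12\Delta+g\circ\varpi$ has norm $e^{t\ell(g)}$ on $L^2(\mV)$, and $P_1$ is bounded from $L^2$ to $L^\infty$. Split the expectation defining $u_t$ according to whether $|B_t|\leq Lt$. For $t\geq1$ this yields, uniformly in $\eta$,
$$
u_t(\varpi(\eta))\leq C(Lt)^{k/2}e^{t\ell(g)}+Ce^{t(\|g\|_\infty-L^2/4)} .
$$
Taking $L$ large and letting $t\to\infty$ proves (\ref{dual}).
\end{proof}

For a confining $\psi$ set $\beta:=\nabla\log\psi$ and $\cL:=\frac12\Delta+\beta\cdot\nabla$. Then $\beta$ is smooth and bounded, and $\cL\langle\cdot\rangle\to-1$ at infinity.

\begin{lemma}\label{erg}
For every weak neighbourhood of $\psi^2$ in $\cP(\mV)$ there are $\gamma>0$ and finitely many functions $f_j\in C_c^\infty(\mV)\cup\{\langle\cdot\rangle\}$ such that every $\varrho\in\cP(\mV)$ with $\min_j\varrho(\cL f_j)\geq-\gamma$ lies in this neighbourhood.
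\end{lemma}
\begin{proof}
The functions $\cL f$, for $f\in C_c^\infty(\mV)\cup\{\langle\cdot\rangle\}$, extend continuously to $\mV\cup\{\infty\}$. Let $\varrho$ be a probability measure on this compact space with $\varrho(\cL f)\geq0$ for all these $f$. Then $\varrho(\cL f)=0$ for $f\in C_c^\infty$. By Echeverr\'ia's theorem \cite[Theorem 4.9.17]{ek}, the restriction of $\varrho$ to $\mV$ is invariant for the nondegenerate diffusion generated by $\cL$. It therefore equals $p\,\psi^2$ for some $p\in[0,1]$. Since $\int\psi^2\cL\langle\cdot\rangle=0$, we get $0\leq\varrho(\cL\langle\cdot\rangle)=p-1$. Thus $\varrho=\psi^2$. The claim follows from the compactness of $\cP(\mV\cup\{\infty\})$.
\end{proof}

\subsection{The lower bound}
In this subsection $y$ is simple and $\tilde\cR<\infty$. Call a regular time $t_0$ \emph{good} if the property defining simplicity holds at $t_0$, $\Lambda_{t_0}$ is carried by $\cP(\cS_{t_0}(y))$, and $\cD(\Lambda_{t_0})<\infty$. Almost every time is good.

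A \emph{control} is a process $v$, progressively measurable for the filtration of $y^N$, with $|v_t|\leq|\dot y_t|+C$. It defines a probability measure by
$$
\dif\hat\mQ=\exp\Big\{N\int_0^Tv\cdot\dif y^N-\frac N2\int_0^T|v|^2\dif t\Big\}\dif\tilde\mQ .
$$
Under $\hat\mQ$ we have $\dif y^N=v\,\dif t+N^{-1/2}\dif\hat W$ with a Brownian motion $\hat W$.

The next lemma produces the required oscillation on one short interval. The important point is that the error $(i)$ is linear in the $L^2$ norm of the past error. This will prevent the errors of successive intervals from piling up.

\begin{lemma}\label{window}
Let $t_0$ be good and $\alpha\in(0,\frac12)$. There is $C_0\geq1$ such that for every $\kappa\in(0,1/C_0]$ and all sufficiently small $\theta$ there is a control on $\mT=[t_0,t_0+\theta]$ with the following property. Whatever control is used outside $\mT$, on an event whose $\hat\mQ$-probability tends to one as $N\to\infty$, the inequalities
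\begin{equation}\label{hyp}
\|e\|_{\infty,t_0}\leq\theta,\qquad|e_{t_0}|\leq\kappa\theta,\qquad\|e\|_{2,t_0}\leq\theta/C_0
\end{equation}
imply:
\begin{enumerate}[$(i)$]
\item $\sup_\mT|e|\leq C_0(\|e\|_{2,t_0}+\kappa\theta)$ and $|e_{t_0+\theta}|\leq\kappa\theta/2$;
\item $\dbl\big(\int_\mT\delta_{\pi^N_t}\dif t,\int_\mT\Lambda_t\dif t\big)\leq10\alpha\theta$;
\item $\frac12\int_\mT|v|^2\dif t\leq\int_\mT\big(\frac12|\dot y_t|^2+\cD(\Lambda_t)\big)\dif t+10\alpha\theta$.
\end{enumerate}
The statement remains true when $C_0$ is increased.
\end{lemma}
\begin{proof}
{\bf Step 1.} We construct the control.

Write $\cS_{t_0}(y)=\{\ps_0,\dots,\ps_k\}$, $z_i=H(\ps_i)$ and $a=\dot y_{t_0}$. Choose $\psi$ by Lemma \ref{dense} for $\lambda=\Lambda_{t_0}$. Choose $\gamma$ and the $f_j$ by Lemma \ref{erg}, for the neighbourhood
\begin{equation}\label{nbd}
\Big\{\varrho:\ \dbl(\varrho\circ\varpi^{-1},\Lambda_{t_0})<2\alpha,\ \ \tfrac12\varrho(|\beta|^2)<\cD(\Lambda_{t_0})+2\alpha\Big\}
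\end{equation}
of $\psi^2$. If $k=0$, take $\mV=\{0\}$ and $\beta=0$; Step 2 then reduces to (\ref{near}), and (\ref{nbd}) holds trivially. In this proof, $C$ and the constants in $O(\cdot)$ may depend on these choices, but not on $C_0$, $\kappa$, $\theta$ or $N$.

Let $A_i$ be the set of paths $\xi$ for which $\ps_i$ is the point of $\cS_{t_0}(y)$ nearest to $\xi_{t_0}$, ties being broken by the index. The interior of each $A_i$ contains a minimizer of $\Phi_{t_0}(\cdot,y)$, so $\cE_{t_0}(A_i)\to K_{t_0}(y)$ by (\ref{vara}). For large $N$ define $\eta_t\in\mV$ by
$$
\eta_t\cdot(z_i-z_0)=\log\rho_t(A_i)-\log\rho_t(A_0),\qquad1\leq i\leq k .
$$
Equivalently, $\varpi(\eta_t)=\sum_i\Pi_t(A_i)\delta_{\ps_i}$. Put $\alpha'=\alpha/(1+|a|^2)$ and $t_1=t_0+(1-\alpha')\theta$, and let
$$
v_t=\begin{cases}a+\beta(\eta_t),&t_0\leq t<t_1,\\[2pt]
\dot y_t-\dfrac{e_{t_1}}{\alpha'\theta}\,1_{\{|e_{t_1}|\leq\alpha'\theta\}},&t_1\leq t\leq t_0+\theta .\end{cases}
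$$
The first part is a feedback acting on the exact log-odds. The second part brings the observation back to $y$.

Only finitely many martingales $N^{-1/2}\int(\cdots)\,\dif\hat W$ with bounded integrands occur below. We work on the event where all their oscillations are at most $\kappa\theta/2$. Its probability tends to one. Assume (\ref{hyp}) and put $\delta=\|e\|_{2,t_0}+\kappa\theta$, so that $\delta\leq2\theta/C_0$.

{\bf Step 2.} We analyse $\eta$ on $[t_0,t_1]$.

For small $\theta$ we have $\int_\mT|\dot y-a|\leq\kappa\theta$. As $\beta$ is bounded, $\|e\|_{\infty,t_1}\leq C\theta$. So Lemma \ref{loc} applies to each $A_i$. Writing $\hat z_i=z^{A_i}_t$, we get on $[t_0,t_1]$
\begin{equation}\label{near}
|\hat z_i-z_i|\leq C\kappa,\qquad\dbl(\pi^N_t,\varpi(\eta_t))\leq C\kappa .
\end{equation}
By (\ref{zakai}),
$$
\dif\eta_t\cdot(z_i-z_0)=N(\hat z_i-\hat z_0)\cdot(\dif y^N_t-a\,\dif t)-\frac N2\big(|\hat z_i-a|^2-|\hat z_0-a|^2\big)\dif t .
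$$
All the $z_i$ have the same distance from $a$, by (\ref{env}). Hence
$$
\dif\eta_t=N\big(\beta(\eta_t)+O(\kappa)\big)\dif t+\sqrt N\big(P_\mV+O(\kappa)\big)\dif\hat W_t,
$$
where $P_\mV$ is the orthogonal projection on $\mV$. Without (\ref{hyp}), the coefficient of $\sqrt N\dif\hat W$ is still bounded. Let $f$ be one of the $f_j$, the function $\langle\cdot\rangle$, or a coordinate on $\mV$. It\^o's formula gives
\begin{equation}\label{ito}
\frac{f(\eta_t)-f(\eta_s)}N=\int_s^t\cL f(\eta_u)\dif u+O(\kappa\theta),\qquad t_0\leq s\leq t\leq t_1 .
\end{equation}

Since $\cE_{t_0}(A_i)\to K_{t_0}(y)$ for every $i$, Lemma \ref{robust} gives $|\eta_{t_0}|\leq CN\delta$ for large $N$. Choose $L$ with $\cL\langle\cdot\rangle\leq0$ on $\{|\eta|\geq L\}$. Apply (\ref{ito}) to $\langle\cdot\rangle$, starting from the last time before $t$ at which $|\eta|\leq L$, or from $t_0$ if there is none. This yields $\sup_{[t_0,t_1]}|\eta|\leq CN\delta$ for large $N$. Applying (\ref{ito}) to the coordinates, we obtain
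\begin{equation}\label{mean}
\sup_{t_0\leq t\leq t_1}\Big|\int_{t_0}^t\beta(\eta_u)\dif u\Big|\leq C\delta .
\end{equation}
Let $\varrho=(t_1-t_0)^{-1}\int_{t_0}^{t_1}\delta_{\eta_t}\dif t$. By (\ref{ito}), $\varrho(\cL f_j)\geq-C\delta/\theta\geq-2C/C_0$. If $C_0$ is large, Lemma \ref{erg} shows that $\varrho$ belongs to (\ref{nbd}).

{\bf Step 3.} We verify $(i)$--$(iii)$.

On $[t_0,t_1]$ we have $\dif e=(a-\dot y+\beta(\eta))\dif t+N^{-1/2}\dif\hat W$, so $|e|\leq C\delta$ there by (\ref{mean}). For large $C_0$ this gives $|e_{t_1}|\leq\alpha'\theta$. On $[t_1,t_0+\theta]$ the error is then the linear interpolation from $e_{t_1}$ to $0$, plus an increment of $N^{-1/2}\hat W$. This proves $(i)$.

For $(ii)$, combine (\ref{near}), (\ref{nbd}), the bound $\alpha'\leq\alpha$ and the regularity of $t_0$, taking $C_0$ so large that $C\kappa\leq\alpha$.

Finally, by (\ref{mean}) and (\ref{nbd}),
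$$
\frac12\int_{t_0}^{t_1}|v|^2\dif t\leq\frac\theta2|a|^2+C|a|\delta+\theta\big(\cD(\Lambda_{t_0})+2\alpha\big).
$$
The rest of $\mT$ contributes at most $\int_{t_1}^{t_0+\theta}(|\dot y|^2+1)\dif t\leq\alpha\theta+o(\theta)$. For large $C_0$ and small $\theta$, the regularity of $t_0$ gives $(iii)$.
\end{proof}

\begin{proposition}\label{lower}
If $y$ is simple, then $\liminf_N\frac1N\log\tilde\mQ(B_\delta)\geq-\tilde\cR$ for every $\delta>0$.
\end{proposition}
\begin{proof}
We may assume $\tilde\cR<\infty$. Fix $\alpha\in(0,\frac12)$.

{\bf Step 1.} We choose the intervals.

Outer Lebesgue measure is continuous along increasing sequences of sets. So there is $C_0$ such that the set of good times at which Lemma \ref{window} holds with this $C_0$ has outer measure larger than $T-\alpha$. Put
$$
C_1=\sqrt{1+T}\,e^{C_0^2T},\qquad\kappa=\frac1{2C_0C_1}.
$$
For the same reason there are $\theta<\alpha$ and a set $D\subset(0,T-\theta]$, of outer measure larger than $T-\alpha$, on which the lemma holds with these values of $C_0$, $\kappa$ and $\theta$.

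Choose $t_1<t_2<\cdots$ in $D$ successively. Take $t_1$ very close to $\inf D$, and $t_{j+1}$ in $D\cap[t_j+\theta,T]$ very close to the infimum of that set. The finitely many intervals $\mT_j=[t_j,t_j+\theta]$ do not overlap. They cover $D$ up to a set of arbitrarily small measure, so we can arrange that their total length is at least $T-2\alpha$. Use the control of Lemma \ref{window} on each $\mT_j$, and $v=\dot y$ elsewhere.

{\bf Step 2.} We show that (\ref{hyp}) holds at every $t_j$.

Work on the intersection of the events of Lemma \ref{window} with the event that the oscillation of $N^{-1/2}\hat W$ on $[0,T]$ is at most $\kappa\theta/2$. Its $\hat\mQ$-probability tends to one. Suppose that (\ref{hyp}) holds at $t_1,\dots,t_{j-1}$. By $(i)$, we have $|e|\leq\kappa\theta$ at $t_j$ and in the gaps before $t_j$. Put $d_i=\|e\|_{2,t_i}^2+\kappa^2\theta^2$. Again by $(i)$,
$$
d_i\leq(1+T)\kappa^2\theta^2+2C_0^2\theta\sum_{l<i}d_l,\qquad i\leq j .
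$$
There are at most $T/\theta$ intervals, so the discrete Gronwall inequality gives $d_i\leq C_1^2\kappa^2\theta^2$ for $i\leq j$. Hence $\|e\|_{2,t_j}\leq\theta/C_0$ and $\|e\|_{\infty,t_j}\leq2C_0C_1\kappa\theta=\theta$. This is (\ref{hyp}) at $t_j$. In the same way $\|e\|_{\infty,T}\leq\theta$.

{\bf Step 3.} We change the measure.

Summing $(ii)$ and $(iii)$ over the intervals, we find on the event of Step 2 that
$$
\dbl(\Lambda^N,\Lambda)\leq(12T+4)\alpha,\qquad\frac12\int_0^T|v|^2\dif t\leq\tilde\cR+10T\alpha .
$$
For small $\alpha$ this event is contained in $B_\delta$. Now
$$
\tilde\mQ(B_\delta)=\hat\mE\Big[1_{B_\delta}\exp\Big\{-\sqrt N\int_0^Tv\cdot\dif\hat W-\frac N2\int_0^T|v|^2\dif t\Big\}\Big],
$$
and $\int_0^Tv\cdot\dif\hat W$ is bounded in $L^2(\hat\mQ)$. Therefore $\liminf_N\frac1N\log\tilde\mQ(B_\delta)\geq-\tilde\cR-10T\alpha$. Let $\alpha\to0$.
\end{proof}

{\bf Proof of Theorem \ref{main}.}

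The sequence $\Xi^N$ is exponentially tight by Condition \ref{con} $(i)$. So is $y^N$, by Schilder's theorem and the boundedness of $H$. Given $L$, choose compact sets $F_j\subset\cX$ with $\mQ(\Xi^N\notin F_j)\leq e^{-N(L+2j)}$ for all $N,j\geq1$. By Doob's inequality for the martingales $\Pi_t(F_j^c)$,
$$
\mQ\Big(\sup_t\Pi_t(F_j^c)>e^{-j}\text{ for some }j\Big)\leq e^{-NL}.
$$
Outside this event all the $\pi^N_t$ lie in a fixed compact subset of $\cP(\mS)$, by Prokhorov's theorem. Thus $\Lambda^N$ is exponentially tight.

It remains to prove the local bounds of Theorem \ref{local} at a point $(\xi,y,\Lambda)$. For Borel $A\subset\cX$ we have
\begin{equation}\label{back}
\mQ(\{\Xi^N\in A\}\cap B_\delta)=\tilde\mE\big[1_{B_\delta}\,\rho_T(A)\big].
\end{equation}
Suppose first that $y\notin\mH$. Since $\tilde\mE\rho_T(\cX)^2\leq e^{CN}$, the Cauchy-Schwarz inequality and Schilder's theorem show that the local rate is infinite.

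Let $y\in\mH$. Take for $A$ a small closed ball around $\xi$ in the upper bound, and an open ball in the lower bound. By Lemma \ref{robust}, (\ref{vara}) and the lower semicontinuity of $\Phi_T(\cdot,y)$, the quantity $\frac1N\log\rho_T(A)$ tends on $B_\delta$ to $\frac12\int_0^T|\dot y|^2-\Phi_T(\xi,y)$, as $N\to\infty$, then $\delta\to0$, and then $A$ shrinks. Insert this in (\ref{back}) and note that
$$
\tilde\cR-\frac12\int_0^T|\dot y_t|^2\dif t+\Phi_T(\xi,y)=\cR(\xi,y,\Lambda).
$$
Proposition \ref{upper} gives the local upper bound at every point, and Proposition \ref{lower} gives the local lower bound when $y$ is simple. Theorem \ref{local} completes the proof. \qed

\section{Proofs of Theorems \ref{scalar} and \ref{var}}\label{pf2}

In this section $m=1$. By the contraction principle, $Z^N$ itself satisfies Condition \ref{con}, with the state space $[-\|H\|,\|H\|]$ and the identity as sensor. This does not change $K_t(y)$, and it replaces $\cS_t(y)$ by $\cZ_t(y)$. From now on we work with this signal.

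A sphere in $\mR$ has at most two points. So Lemma \ref{sphere} shows that for almost every $t$
\begin{equation}\label{twopts}
\cZ_t(y)=\{c_t-r_t,\,c_t+r_t\},\qquad\text{and}\qquad\frac{\dif}{\dif t}K_t(y)=\frac{r_t^2}2\ \text{ if }r_t>0 .
\end{equation}
In particular every $y\in\mH$ is simple. The functions $c_t\pm r_t$ are semicontinuous in $t$, and hence measurable.

The next lemma shows that a tie at one instant can be prolonged.

\begin{lemma}\label{slide}
Suppose that $\cZ_{t_0}(y)$ is disconnected and $t_0<T$. Then there are $\theta>0$ and $\bar y\in\mH$, equal to $y$ on $[0,t_0]$, such that $r_t(\bar y)>0$ for all $t\in[t_0,t_0+\theta]$.
\end{lemma}
\begin{proof}
Choose $c\notin\cZ_{t_0}(y)$ with points of this set on both sides, and let $2\kappa$ be the distance from $c$ to the set. Let
$$
\cO^\pm=\{\xi:\ \pm(\xi_t-c)\geq\kappa\text{ for all }t\in[t_0,t_0+\theta_1]\}.
$$
For small $\theta_1$, every minimizer of $\Phi_{t_0}(\cdot,y)$ lies in the interior of $\cO^+$ or of $\cO^-$, and both cases occur. Hence $\Phi_{t_0}\geq K_{t_0}+g$ outside $\cO^+\cup\cO^-$, for some $g>0$.

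Put $L=\|H\|$ and fix $\theta\leq\theta_1$ with $2L^2\theta<g$. Consider continuations of $y|_{[0,t_0]}$ whose slope is bounded by $L$, and set $K^\pm_t=\min_{\cO^\pm}\Phi_t$. On $[t_0,t_0+\theta]$ we then have $K_t=K^+_t\wedge K^-_t$. The difference $K^+_t-K^-_t$ vanishes at $t_0$ and is $2L^2$-Lipschitz.

If $z^-\leq c\leq z^+\leq L$, then $(L-z^+)^2\leq(L-c)^2\leq(L-z^-)^2$. So $K^+-K^-$ is nonincreasing while the slope is $L$. Likewise it is nondecreasing while the slope is $-L$. On each step of a grid of mesh $\delta$, use the slope $L$ if $K^+\geq K^-$ at the start of the step, and $-L$ otherwise. This keeps $|K^+_t-K^-_t|\leq2L^2\delta$.

Let $\dot{\bar y}$ be a weak $L^2$ limit point of these slopes as $\delta\to0$. The quantity
$$
K^\pm_t-\frac12\int_0^t\dot y_s^2\dif s=\min_{\xi\in\cO^\pm}\Big\{I(\xi)-\int_0^t\xi_s\dot y_s\dif s+\frac12\int_0^t\xi_s^2\dif s\Big\}
$$
is continuous along this convergence, because the minima are attained in a fixed compact level set of $I$. Therefore $K^+_t=K^-_t$ on $[t_0,t_0+\theta]$ for $\bar y$, and $r_t(\bar y)\geq\kappa$ there.
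\end{proof}

{\bf Proof of Theorem \ref{scalar}.}

Every $y$ is simple, so Theorem \ref{main} gives the full LDP. Contract it to the third coordinate. By (\ref{twopts}) and Lemma \ref{two}, the resulting rate function is $\cR_1$.

By (\ref{twopts}), $(a)$ implies $(b)$. By Lemma \ref{slide}, $(b)$ implies $(a)$.

The map $\nu\mapsto\dif t\,\delta_{\nu_t}$ is a homeomorphism from $L^1([0,T],\cP(\mR))$ onto a Borel subset $\mU_0$ of $\mU(\mR)$; see \cite{va}. Under $(b)$ we have $\cR_1=\infty$ outside $\mU_0$. The LDP then restricts to $\mU_0$ by \cite[Lemma 4.1.5]{dz}, which gives $(c)$. Conversely, $(c)$, the contraction principle and the uniqueness of rate functions imply that $\cR_1=\infty$ outside $\mU_0$. If $(b)$ failed for some $y$, then taking $\varrho_t$ standard Gaussian would give $\Lambda\notin\mU_0$ with $\cR_1(\Lambda)<\infty$. So $(c)$ implies $(b)$. \qed

\medskip
{\bf Proof of Theorem \ref{var}.}

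The variable $V^N$ is a continuous function of the occupation measure, so the contraction principle applies to Theorem \ref{scalar}. The two-point law with parameter $u$ has variance $r_t^2\cosh^{-2}u$. Thus we must minimize the functional in $\cR_1$ under the constraint
$$
\int_0^Tr_t^2w_t\,\dif t=V,\qquad w_t:=\int\cosh^{-2}u\,\varrho_t(\dif u).
$$
For $V=0$, take $y$ with $K_T(y)=0$ and $\varrho_t=\delta_\infty$.

Let $V>0$. If $\cF(\varrho_t)<\infty$, then $w_t<1$. Integration by parts and the Cauchy-Schwarz inequality give
$$
w_t=-\int_\mR\tanh u\,\varrho_t'(u)\dif u\leq\Big(\cF(\varrho_t)\int_\mR\tanh^2u\,\varrho_t(u)\dif u\Big)^{1/2}\leq\big(\cF(\varrho_t)(1-w_t)\big)^{1/2}.
$$
Equality holds for the probability density proportional to $\cosh^{-p}u$, $p>0$, for which $w_t=p/(1+p)$. A finite rate therefore forces $R(y)>V$. Apply Jensen's inequality to the convex function $w^2/(1-w)$ and the measure $r_t^2\dif t$. It gives
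$$
\int_0^Tr_t^2\cF(\varrho_t)\dif t\geq\frac{V^2}{R(y)-V},
$$
with equality when $\varrho_t$ is proportional to $\cosh^{-p}u$ and $p=V/(R(y)-V)$. This proves the formula for $\cV$.

By (\ref{twopts}), $K_T(y)\geq R(y)/2$. Hence
$$
\cV(V)\geq\min_{R>V}\Big\{\frac R2+\frac{V^2}{8(R-V)}\Big\}=V,
$$
the minimum being attained at $R=3V/2$.

Suppose that $\cZ_0$ is disconnected, and take $\bar y$ and $\theta$ from Lemma \ref{slide} with $t_0=0$. For small $V$ there is $t\leq\theta$ with $\int_0^tr_s(\bar y)^2\dif s=3V/2$, and then $K_t(\bar y)=3V/4$ by (\ref{twopts}). Let $\xi$ minimize $\Phi_t(\cdot,\bar y)$. Let $y$ agree with $\bar y$ on $[0,t]$ and have slope $\xi_s$ afterwards. Then $K_T(y)\leq\Phi_T(\xi,y)=3V/4$ and $R(y)\geq3V/2$. Therefore $\cV(V)\leq3V/4+V/4=V$. \qed

\section{Examples}\label{exa}

The first three examples are instances of (\ref{sys}). The last one concerns Condition \ref{con} in general.

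\begin{example}[No interaction]
Let $b_1$ be independent of $\mu$, let $G=0$, and let $b_2=h\in C_b^2$. By (\ref{I}), minimizing $\Phi_t$ amounts to minimizing the strictly convex functional
$$
\Gamma\longmapsto\mathrm{Ent}(\Gamma\,|\,\nu\otimes\mathsf W)+\frac12\int_0^t|\dot y_s-\mu^\Gamma_s(h)|^2\dif s .
$$
So $\cS_t(y)$ is a single point. Theorem \ref{main} gives the full LDP for every $m$, and the term $\cD$ vanishes. The minimizer has density proportional to $\exp\int_0^t\psi_s\cdot h(x_s)\dif s$, where $\psi_s=\dot y_s-\mu^\Gamma_s(h)$. Its marginal at time $t$ is thus the skeleton of \cite{qz}, with a control that is determined self-consistently.
\end{example}

\begin{example}[Two initial phases]
Let $n=d=m=1$ and $\sigma_1=1$, let $\nu$ be standard Gaussian, and write $\bar\mu$ for the mean of $\mu$. Take
$$
b_1(x,\mu)=f(\bar\mu)-x,\qquad H(\mu)=\phi(\bar\mu),\qquad G(\mu)=g(\bar\mu).
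$$
Here $f$ is Lipschitz, $\phi$ is as in $(\mathbf H_{b_2})$ and strictly increasing, and $g$ is bounded and continuous and such that $z^2/2-g(z)$ has exactly two minimizers.

The mean of $\mu^\Gamma$ depends only on the barycenter of $\Gamma$. For a given barycenter, the entropy relative to a Gaussian measure is minimized only by a shift of that measure. So the elements of $\cS_t(y)$ are Gaussian laws with a common variance, and $H$ is injective on $\cS_t(y)$. By Lemma \ref{sphere} every $y$ is simple. Hence the full LDP holds for the occupation measure of the conditional law of $(X^1_t,\mu^N_t)$. The set $\cZ_0$ has two points, so $\cV(V)=V$ for small $V$.
\end{example}

\begin{example}[Coexistence from a deterministic start]
Let $n=2$ and $d=m=1$. All particles start at the origin and solve
$$
\dif X^{i,1}_t=\dif B^i_t,\qquad\dif X^{i,2}_t=\Big(\frac1N\sum_j\tanh X^{j,1}_t-\frac12\Big)^+\dif t .
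$$
Let $b_2=h\in C_b^2$ agree with the second coordinate on $\mR\times[0,T]$. The particles thus emit a signal only once the population has crossed a threshold.

For a flow $\xi$ of finite rate, $z_s=H(\xi_s)$ is nondecreasing with values in $[0,T]$. The unique zero $\xi^*$ of $I$ is symmetric in the first coordinate and stays away from the threshold. Since $I$ is good, there is $c>0$ with $I(\xi)\geq c$ whenever $z\not\equiv0$. Fix $t\in(0,T)$ and take $\dot y\equiv\ell>0$. If $z_t>0$, then
$$
\Phi_t(\xi,y)-\Phi_t(\xi^*,y)\geq c-\ell tz_t .
$$
So $\cZ_t(y)$ misses the interval $(0,c/(\ell t))$. The flow $\xi^*$ is a minimizer for small $\ell$. It is not one for large $\ell$, because a strong constant drift crosses the threshold at finite cost. At the largest $\ell$ for which $\xi^*$ is a minimizer, compactness gives a second minimizer with $z_t\geq c/(\ell t)$. Thus $(a)$ in Theorem \ref{scalar} fails, although the limit dynamics is unique and the initial state is known.
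\end{example}

\begin{example}[Simplicity cannot be dropped from Theorem \ref{main}]\label{exfail}
Let $\mS=\{z_1,z_2,-z_1,-z_2\}$, where $z_1,z_2$ is the standard basis of $\mR^2$, and let $H$ be the inclusion. Let $\Xi^N$ be constant in time, with weights $(1,3,1,3)/8$ for even $N$ and $(3,1,3,1)/8$ for odd $N$. Condition \ref{con} holds. The filter is the prior tilted by $\eta=Ny^N_t$. So its weights satisfy $9p_1p_3=p_2p_4$ for even $N$, and $p_1p_3=9p_2p_4$ for odd $N$.

The event $\sup_t|Ny^N_t|\leq1$ has probability at least $e^{-CN}$, and on it all the weights are bounded below. If $\Lambda^N$ satisfied an LDP, the upper bound along even $N$ would give a point $\Lambda$ of finite rate carried by positive weights with $9p_1p_3=p_2p_4$. A small neighbourhood of $\Lambda$ has probability zero for odd $N$, which contradicts the lower bound.
\end{example}

\end{document}
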